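# Sharp Memory–Accuracy Exponents for Discrete-Time Descriptions of a Nonlinear Langevin Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sampled position of a linear underdamped Langevin equation is an ARMA(2,1) series, so one memory variable suffices to predict it exactly. We determine what replaces this fact for scalar equations with additive noise and any smooth force with bounded derivatives. We consider all models that carry the current position and $M\ge1$ continuously updated memory variables. Their one-step error is measured in total variation, in the worst case over a set of histories of probability close to one, for a known initial state and a fixed time horizon. As the sampling step $\tau$ tends to zero, the least error is $\tau^{(M+4)/2}$, $\tau^{(3M+4)/2}$ or $\tau^{(3M+8)/2}$, up to logarithms, or else it is zero. An explicit criterion on the force decides among these cases. The error vanishes precisely for forces of Beneš type. For the other forces considered, no invertible nonlinear ARMA model of fixed order is exact at small $\tau$. For Newtonian systems with $d$ coordinates, isotropic linear friction and a nonlinear force with bounded derivatives, $d$ memory variables give the sharp exponent $7/2$, and no fixed number is exact at small $\tau$.

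## I. Introduction

An experiment on an inertial system usually records positions at discrete times and leaves the velocities hidden. A discrete model of the record must then carry information from one step to the next. Replacing the velocity by a finite difference loses part of this information and produces inconsistent estimators [1–3]. Corrected estimators and higher order discretizations remove the inconsistency [2,4–6]. They do not tell us how much memory a discrete description needs.

Ferretti, Chardès, Mora, Walczak and Giardina [7] studied this question for Gaussian processes with a Renormalization Group (RG) in time. Decimation turns the Euler scheme of a linear second order equation into an ARMA(2,1) model. This structure is stable, and longer memory is irrelevant. They suggested adding a noise delay for each hidden coordinate, and left the extension to nonlinear processes open. Lu, Lin and Chorin [8] had fitted nonlinear ARMA models to Langevin data, and had identified the choice of structure as the main difficulty.

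Here we answer the question for scalar second order equations with additive noise and smooth forces with bounded derivatives, in the limit of small sampling step. Exact finite memory survives only for an explicit exceptional class of forces. For the others, every additional variable improves the best worst-case accuracy by a fixed power of $\tau$. For a particle with linear friction in an anharmonic potential, one variable gives $\tau^{7/2}$, two give $\tau^5$, and three give $\tau^{13/2}$, up to logarithms. No continuous choice of variables does better.

The closest mathematical work belongs to filtering theory. Our exceptional class is the second order analogue of the exact filters of Beneš and Daum [9], and we use the change of measure that underlies Beneš's filter. Exact finite filters were ruled out for the cubic sensor in [10]. Our approximations follow the idea of asymptotic and projection filters [11,12]. Using the Borsuk–Ulam theorem against continuous encodings is due to DeVore, Howard and Micchelli [13]. Sharp memory bounds have recently been obtained for linear long-memory kernels and for finite hidden Markov chains [14]. To our knowledge, the classification and the matching bounds below are new.

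Section II states the result for one degree of freedom, Sec. III treats several, and Sec. IV discusses the scope. The proof of the main theorem occupies Appendices A–D.

## II. Nonlinear second order processes

### A. Models with finite memory

Consider
$$dx=v\,dt,\qquad dv=f(x,v)\,dt+dW,\tag{1}$$
started at a fixed point $(x_0,v_0)$. Any constant noise amplitude can be brought to one by rescaling $x$. Throughout, **$f$ is smooth and each of its derivatives of order at least one is bounded**.

Fix a horizon $T>0$. Put $L=\log(1/\tau)$, $X_n=x(n\tau)$ and $X_{-1}=x_0-\tau v_0$. A history $h=(X_0,\dots,X_n)$, with $1\le n\le T/\tau$, is *regular* if, for $1\le j\le n$,
$$|X_j|\le L,\qquad |X_j-X_{j-1}|\le\tau L,\qquad |X_j-2X_{j-1}+X_{j-2}|\le\tau^{3/2}L.\tag{2}$$
By Gronwall's inequality and Gaussian tail bounds, (2) fails with probability $O(\tau^{-1}e^{-cL^2})$. This is smaller than any power of $\tau$, which we write as $O(\tau^\infty)$.

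Let $P_n(h)$ be the law of $X_{n+1}$ given $h$. We use the version defined by Eq. (6) below, which is continuous in $h$ for small $\tau$.

A *model with $M$ memory variables* consists of a recursion
$$S_0=0,\qquad S_{n+1}=\Phi_n(S_n,X_n,X_{n+1})\in\mathbb R^M,\tag{3}$$
with continuous maps $\Phi_n$, and of probability kernels $Q_n(X_n,S_n)$ that predict $X_{n+1}$. Both may depend on $f$, on $\tau$ and on the initial state. The best accuracy available with $M$ variables is
$$\varepsilon_M(\tau)=\inf_{\rm models}\ \sup_{h\ \rm regular}\|P_n(h)-Q_n(X_n,S_n)\|_{\rm TV}.\tag{4}$$
An invertible ARMA(2,1) model has $M=1$, since its older position and its noise delay enter through a single linear combination.

### B. The rescaled construction

Define
$$F(x,v)=\int_0^vf(x,a)\,da,\qquad \Psi=v\,\partial_xF+\tfrac12\partial_vf+\tfrac12f^2.\tag{5}$$
Since $f$ has linear growth, Girsanov's theorem applies. By Itô's formula, the law of (1) up to time $t$ has density
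$$\exp\Big[F(x(t),v(t))-F(x_0,v_0)-\int_0^t\Psi(x,v)\,dt'\Big]\tag{6}$$
with respect to free motion, $f=0$. The function $\Psi$ and each of its derivatives are $O(1+x^2+v^2)$.

If $\partial_v^3\Psi\equiv0$, write
$$\Psi=A(x)v^2+B(x)v+V(x).\tag{7}$$
Then $A$ and its derivatives are bounded. The integral of $B(x)v$ depends only on the sampled positions, so it does not affect the law of the hidden velocity.

As in the RG construction of [7], we take the sampling step as the unit of time:
$$s=t/\tau,\qquad y=x/\tau^{3/2},\qquad u=y'=v/\tau^{1/2}.\tag{8}$$
Free motion is invariant under this rescaling. A Taylor coefficient $\partial_x^a\partial_v^b\Psi$ acquires the factor $\tau^{1+3a/2+b/2}$. The leading coupling of degree $k\ge3$ therefore has size $\tau^{w_k}$, with $w_k$ given in Table I.

**Table I.** Every force belongs to exactly one class.

| Class | Condition | $w_k$ | $e_M=w_{M+2}$ |
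|---|---|---|---|
| I | $\partial_v^3\Psi\not\equiv0$ | $k/2+1$ | $(M+4)/2$ |
| II | (7), $A$ not constant | $3k/2-1$ | $(3M+4)/2$ |
| III | (7), $A$ constant, $V'''\not\equiv0$ | $3k/2+1$ | $(3M+8)/2$ |
| IV | (7), $A$ constant, $V'''\equiv0$ | none | exact |

### C. Memory exponents

**Theorem 1.** *Let $f$ be as in Sec. II A and let $M\ge1$. In classes I, II and III there are constants $c,C>0$ such that, for all sufficiently small $\tau$,*
$$c\,\tau^{e_M}\le\varepsilon_M(\tau)\le\tau^{e_M}L^C.\tag{9}$$
*The lower bound holds even if $S_n$ is allowed to be an arbitrary continuous function of the whole history. In class IV, $\varepsilon_1(\tau)=0$ for all sufficiently small $\tau$.*

Affine forces belong to class IV, and so does the Beneš force $f=\tanh v$. For $f=g(x)-\gamma v$ one finds $A=g'+\gamma^2/2$, so every nonaffine $g$ gives class II. The self-propulsion force $f=2\tanh v-v$ is in class I. Class III is included to make the list exhaustive, and we do not give an example of it.

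The exponents arise as follows. The past determines the conditional density of the current velocity. The $k$-th Taylor coefficient of the non-Gaussian part of its logarithm has size at most $\tau^{w_k}$, up to logarithms. To leading order, this coefficient is a function of the current position and estimated velocity, and need not be stored. Its independent dependence on the past starts at order $\tau^{w_{k+1}}$, and fades by a factor $(-\rho)^k$ per step, where $\rho=2-\sqrt3$.

These factors are distinct, so each coefficient needs a variable of its own. With $M$ variables, coefficient number $M+1$ is the first one missed. The same argument works for every force in a class because three sequences of universal integrals never vanish (Appendix D).

### D. Effective ARMA description

An *invertible nonlinear ARMA$(p,q)$ model*, with $p\ge1$, has the form
$$X_{n+1}=G_n(X_n,\dots,X_{n-p+1};\epsilon_n,\dots,\epsilon_{n-q+1};\epsilon_{n+1}).$$
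The $\epsilon_j$ are independent, the starting values are fixed, and $G_n$ is continuous and is a homeomorphism of $\mathbb R$ in its last argument.

**Corollary.** *Let $f$ be in class I, II or III.*

*(i) For fixed $p,q$ and all sufficiently small $\tau$, no invertible nonlinear ARMA$(p,q)$ model reproduces the law of $(X_n)_{n\le T/\tau+1}$.*

*(ii) For small $\tau$, a model with $M$ memory variables generates this whole series within total variation distance $\tau^{e_M-1}L^C$.*

*Proof.* (i) The $\epsilon_j$ are continuous functions of the history, so the model has $p+q-1$ memory variables. If the joint laws agreed, the predictive laws would agree for almost every history. By weak continuity they would agree for every history, contradicting (9).

(ii) Draw $X_1$ from its true law and couple the two series one step at a time. While they agree and the history is regular, they separate at each step with probability at most $\tau^{e_M}L^C$. ∎

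Thus the nonlinear counterpart of the single noise delay of [7] is accurate over whole trajectories, although it is exact only in class IV.

## III. Generalization to several degrees of freedom

Let $x,v\in\mathbb R^d$, let $W$ be a standard $d$-dimensional Wiener process, and keep the definitions (2)–(4).

**Theorem 2.** *Let $f=g(x)-\gamma v$, where $\gamma$ is a scalar and $g$ is smooth, has bounded derivatives and is not affine. For every $M\ge d$ and all sufficiently small $\tau$,*
$$\varepsilon_M(\tau)\ge c\,\tau^{[3(M-d)+7]/2},\qquad \varepsilon_d(\tau)\le\tau^{7/2}L^C.$$

*Proof.* Formula (6) holds with $F=g\cdot v-\gamma|v|^2/2$ and
$$\Psi=v\cdot A(x)v+\tfrac12|g|^2-\gamma g\cdot v-\tfrac12\gamma d,\qquad A=\tfrac12(Dg+Dg^\top+\gamma^2I).$$
In Appendix A, multiply every term by $\chi(\tau|v|)$, and every term except the first also by $\chi(|x|/L^2)$. Then (A1) holds with the exponents of class II. Free motion acts separately on each coordinate, so Appendices A and B apply with derivatives read as tensors. Taking $K=2$ in Appendix B stores only $\mu\in\mathbb R^d$ and gives the upper bound.

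For the lower bound, we need a unit vector $\mathbf n$ such that $\mathbf n\cdot A\mathbf n$ is not constant on some line parallel to $\mathbf n$. If none existed, the distributional Fourier transform of $g$ would satisfy $(\mathbf n\cdot\xi)^2\,\mathbf n\cdot\hat g=0$ for every $\mathbf n$. It would then be supported at the origin. So $g$ would be a polynomial with bounded derivative, hence affine.

Apply Appendix C at a suitable point of that line. Take $\theta_0\in\mathbb R^d$, and take $M+1-d$ B-spline perturbations in the direction $\mathbf n$. The gradient in (C1) determines $\theta_0$. The derivatives along $\mathbf n$ of orders $2,\dots,M-d+2$ determine the other parameters through (C3). The smallest scale is $\tau^{w_{M-d+3}}$, and the last step of Appendix C is unchanged. ∎

## IV. Conclusion

For the equations considered here, exact finite memory at small steps is confined to forces of Beneš type. The irrelevance of long memory found in [7] does extend to the other forces, in a quantitative form. Each variable beyond the first gains a factor $\tau^{1/2}$ or $\tau^{3/2}$, according to Table I.

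Our lower bounds concern the worst regular history, and we do not claim them for the mean error. Our upper bounds count stored variables and place no limit on the cost of an update. Superlinear forces, including that of the quartic well, are outside the assumptions. So are multiplicative noise, measurement noise and equations of higher order. For $d>1$, the exact exponents with $M>d$ remain open.

## Appendix A

This appendix derives a recursion for the law of the hidden velocity in classes I–III. We fix $M$ and take $\tau$ small. We write $\tilde O(\tau^w)$ for a quantity bounded by $\tau^wL^C$, uniformly in $n$, in regular histories and in the velocity argument. The formulas of Table I are used for all $k\ge1$. They have the form $w_k=\alpha+\beta k$, with $w_1\ge\frac12$ and $\beta\ge\frac12$.

### Localization

Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Set
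$$\hat\Psi=\begin{cases}\Psi\,\chi(x/L^2)\chi(v/L^2)&\text{in class I},\\ A(x)v^2\chi(\tau v)+V(x)\chi(x/L^2)&\text{in class II},\\ V(x)\chi(x/L^2)&\text{in class III},\end{cases}$$
and $\psi(y,u)=\tau\hat\Psi(\tau^{3/2}y,\tau^{1/2}u)$. Then
$$\|D^k\psi\|_\infty\le C_kL^4\tau^{w_k},\qquad k\ge1.\tag{A1}$$
In class II, this follows because the first term of $\psi$ is $\tau^{-1}$ times a function of $\tau^{3/2}(y,u)$ with bounded derivatives.

Put $Y_n=X_n/\tau^{3/2}$ and $\Delta_n=Y_n-Y_{n-1}$. Then $\Delta_0=y'(0)$, and regularity gives $|\Delta_{n+1}-\Delta_n|\le L$.

Consider one step and abbreviate $\Delta=\Delta_{n+1}$. Under free motion, the transition density from $(Y_n,a)$ to $(Y_{n+1},u)$ is proportional to $e^{-\Gamma(a-\Delta,u-\Delta)}$, where
$$\Gamma(a,b)=\tfrac12\Gamma_1(a^2+b^2)+\Gamma_2ab,\qquad \Gamma_1=4,\quad\Gamma_2=2.$$
Given both endpoints, the path is
$$y(n+s)=Y_n+s\Delta+(a-\Delta)h_0(s)+(u-\Delta)h_1(s)+\zeta(s).\tag{A2}$$
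Here $h_0=s(1-s)^2$ and $h_1=-s^2(1-s)$, and $\zeta$ is a centered Gaussian element of $C^1[0,1]$ whose law does not depend on the endpoints.

In class III we absorb the factor $\exp(-A\tau^2\int y'^2)$ into this Gaussian law. Over one step, $\int y'^2=\Delta^2+\int(y'-\Delta)^2$, so the same structure holds up to a factor depending only on the samples. The objects $\Gamma_i$, $h_i$ and $\zeta$ then depend on $\tau$ and converge to the free ones. In all classes, $\|\zeta\|_{C^1}$ has uniform Gaussian tails.

On functions modulo constants, define
$$(\mathcal T_n\ell)(u)=\log\int e^{\ell(a)-\Gamma(a-\Delta,u-\Delta)}\ \mathbb E_\zeta\, e^{-\int_n^{n+1}\psi(y,y')ds}\,da.\tag{A3}$$
Let $e^{\ell_0}$ stand for the point mass at $\Delta_0$, and let $\ell_{n+1}=\mathcal T_n\ell_n$.

**Lemma 1.** *Given a regular history, the law of $y'(n)$ is within $O(\tau^\infty)$ in total variation of*
$$\pi[\ell_n](du)\propto\exp[\ell_n(u)+F(X_n,\tau^{1/2}u)]\,du.$$

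*Proof.* Condition free motion on the history. The velocities $y'(1),\dots,y'(n)$ are Gaussian. Their precision matrix is tridiagonal, with diagonal $8,\dots,8,4$ and off-diagonal entries $2$. Strict diagonal dominance gives bounded variances and $\mathbb Ey'(j)=\Delta_j+O(L)$.

Let $Z$ be the largest deviation of $(y,y')$ from the piecewise linear interpolant of the samples and its slope. By (A2), $\mathbb P(Z>z)\le Cne^{-cz^2}$ for $z\ge CL$.

The two laws in the statement come from weighting this Gaussian measure by (6) and by its localized version, with the term $Bv$ omitted in classes II and III. Both exponents are bounded in absolute value by $C(L^2+\tau Z^2)$, and they agree when $Z\le\tau^{-1/2}$. Hence both normalizing constants are at least $e^{-C'L^2}$. The event $Z>\tau^{-1/2}$ contributes at most $e^{C'L^2-c'/\tau}$ to either. ∎

### One step of the recursion

Write $\ell(u)=-\frac12r_n(u-m)^2+\varphi(u)$, where
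$$r_0=\infty,\qquad \rho_n=\frac{\Gamma_2}{r_n+\Gamma_1},\qquad r_{n+1}=\Gamma_1-\Gamma_2\rho_n.$$
Formulas at $n=0$ are read as limits, with $m=\Delta_0$ and $\varphi=0$. We have $0\le\rho_n\le0.3$, and $3\le r_n\le5$ for $n\ge1$. The recursion for $r_n$ is a contraction, so $r_n\to2\sqrt3$ and $\rho_n\to\rho$ as $n\to\infty$ and $\tau\to0$.

Call $\ell$ *admissible at time $n$* if $|m-\Delta_n|\le2L$ and $\|\varphi^{(k)}\|_\infty=\tilde O(\tau^{w_k})$ for $1\le k\le M+4$.

Completing the square in (A3) gives $\mathcal T_n\ell=-\frac12r_{n+1}(u-m^+)^2+\varphi^+$, with
$$m^+=\Delta-\frac{r_n\rho_n}{r_{n+1}}(m-\Delta),\qquad \varphi^+(u)=\log\mathbb E\,e^{G(u,\omega)}.\tag{A4}$$
Here $G=\varphi(a)-\int_n^{n+1}\psi(y,y')ds$, evaluated on the path (A2) with
$$a=\bar a+\xi,\qquad \bar a=\Delta+\frac{r_n(m-\Delta)}{r_n+\Gamma_1}-\rho_n(u-\Delta).\tag{A5}$$
The variable $\xi$ is centered Gaussian with variance $1/(r_n+\Gamma_1)$, and the law of $\omega=(\xi,\zeta)$ does not depend on $u$. Since $r_n\rho_n/r_{n+1}\le0.6$, admissibility implies $|m^+-\Delta|\le1.8L$.

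**Lemma 2.** *For admissible $\ell$,*
$$\|(\varphi^+)^{(k)}\|_\infty\le\rho_n^k\|\varphi^{(k)}\|_\infty+C_k'L^4\tau^{w_k},\qquad 1\le k\le M+4,\tag{A6}$$
$$(\varphi^+)^{(k)}(u)=\partial_u^kG(u,0)+\tilde O(\tau^{w_{k+1}+1/2}),\qquad 1\le k\le M+2.\tag{A7}$$
*The constants $C'_k$ do not depend on those in the definition of admissibility, and the condition on $m$ is not needed.*

*Proof.* The $k$-th derivative of $\log\mathbb Ee^G$ is a sum over the partitions of a $k$-element set. A partition with block sizes $k_1,\dots,k_i$ contributes the joint cumulant of $\partial_u^{k_1}G,\dots,\partial_u^{k_i}G$ under the law of $\omega$ tilted by $e^G$.

As a function of $\omega\in\mathbb R\times C^1$, $\partial_u^jG$ has Lipschitz constant $\tilde O(\tau^{w_{j+1}})$. Taking $j=0$ shows that the tilted density is $1+\tilde O(\tau^{w_1})$ in every fixed Lebesgue norm of finite exponent.

Cumulants with $i\ge2$ blocks are unchanged when constants are subtracted. Each is therefore
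$$\tilde O\big(\tau^{w_{k_1+1}+\dots+w_{k_i+1}}\big)=\tilde O\big(\tau^{w_{k+1}+(i-1)w_1}\big).$$
This estimate uses derivatives of $\varphi$ only up to order $k$. The remaining term is the tilted mean of $\partial_u^kG$. Bounding it by its supremum gives (A6).

For (A7), expand $\partial_u^kG$ to first order in $\omega$. The linear term is centered before tilting, so its tilted mean is $\tilde O(\tau^{w_{k+1}+w_1})$. The remainder has mean $\tilde O(\tau^{w_{k+2}})$. ∎

By (A6) and induction, every $\ell_n$ is admissible, with $\|\varphi_n^{(k)}\|_\infty\le2C'_kL^4\tau^{w_k}$. When (A7) is iterated, the errors are summed with the factors $\prod_j\rho_j^k$. Hence
$$\varphi_n^{(k)}(u)=-\partial_u^k\int_0^n\psi(\bar y_u,\bar y_u')\,ds+\tilde O(\tau^{w_{k+1}+1/2}),\qquad 1\le k\le M+2.\tag{A8}$$
Here $\bar y_u$ is the mean of the reference Gaussian path given the samples and $y'(n)=u$. For free motion it is the cubic spline through the samples with end slopes $\Delta_0$ and $u$.

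The function $E_n=\partial_u\bar y_u$ does not depend on the data. By (A2) and (A5),
$$E_{n+1}=-\rho_nE_n\ \text{ on }[0,n],\qquad E_{n+1}(n+s)=h_1(s)-\rho_nh_0(s).\tag{A9}$$
In particular, $|E_n(s)|+|E_n'(s)|\le C(0.3)^{n-s}$.

### Stability

Put $\|\delta\|_n=\sup\{|\delta'(u)|:|u-\Delta_n|\le L^2\}$.

**Lemma 3.** *If $\ell$ and $\tilde\ell$ are admissible at time $n\ge1$, then*
$$\|\mathcal T_n\ell-\mathcal T_n\tilde\ell\|_{n+1}\le\tfrac13\|\ell-\tilde\ell\|_n+O(\tau^\infty).$$

*Proof.* Set $\delta=\ell-\tilde\ell$ and $\ell^t=\tilde\ell+t\delta$ for $0\le t\le1$. Write the integrand of (A3) as $e^{\ell^t(a)+H(a,u)}$. By (A1), the first and second derivatives of $H+\Gamma$ are uniformly $o(1)$. Differentiation gives
$$\partial_t\partial_u\mathcal T_n\ell^t=\operatorname{Cov}\big(\delta(a),\partial_uH(a,u)\big),$$
where $a$ has density proportional to that integrand.

The logarithm of this density has second derivative at most $-6.9$. The Brascamp–Lieb inequality [15] then gives $\operatorname{Var}J\le\mathbb E|J'|^2/6.9$ for smooth $J$. Since $|\partial_a\partial_uH|\le2+o(1)$, the covariance is at most $\frac13(\mathbb E|\delta'|^2)^{1/2}$ in absolute value.

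When $|u-\Delta_{n+1}|\le L^2$, Eq. (A5) places the mode within $0.3L^2+O(L)$ of $\Delta_n$. So $|a-\Delta_n|>L^2$ has probability $O(\tau^\infty)$. Finally, $|\delta'|\le CL$ everywhere. Integrating over $t$ completes the proof. ∎

## Appendix B

This appendix proves the upper bounds of Theorem 1.

**Class IV.** Here $\Psi-Bv$ is quadratic. By (6), the conditional density of the velocity is $e^{F(X_n,v)}$ times a Gaussian. Gaussian integration over one step shows that its variance does not depend on the data. Its new mean is an affine function of the old mean, $X_n$ and $X_{n+1}$. Storing this mean gives an exact model with $M=1$.

**Classes I–III.** Put $K=M+1$. The state is $S=(\mu,c_2,\dots,c_{K-1})$. The next coefficient is computed from $Y_n$ and $\mu$:
$$c_K=-\partial_z^K\Big|_{z=0}\int_0^n\psi\big(Y_n+(s-n)\mu+zE_n(s),\ \mu+zE_n'(s)\big)\,ds.\tag{B1}$$
By (A1) and (A9), $|c_K|\le CL^4\tau^{w_K}$. The state represents the function
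$$\tilde\ell_n(u)=-\tfrac12r_n(u-\mu)^2+\tilde\varphi(u),\qquad \tilde\varphi(u)=\chi\big(\tau^\beta|u-\mu|\big)\sum_{k=2}^K\frac{c_k}{k!}(u-\mu)^k.$$
Call the state *good* if $|\mu-\Delta_n|\le2L$ and $|c_k|\le D_kL^4\tau^{w_k}$, for large fixed constants $D_k$. A good state gives an admissible $\tilde\ell_n$, because $\tilde\varphi$ is $\tau^\alpha$ times a function of $\tau^\beta(u-\mu)$ with derivatives $O(L^4)$.

Start from $\tilde\ell_0=\ell_0$. To update, compute $\mathcal T_n\tilde\ell_n$, which is uniformly strictly concave by Lemma 2. Let $\mu^+$ be its maximizer, and set $c_k^+=(\tilde\varphi^+)^{(k)}(\mu^+)$ for $2\le k<K$.

This update depends only on $(S_n,X_n,X_{n+1})$. It is continuous on the closed set where the bounds on the $c_k$ hold, and Tietze's theorem extends it to a map of the form (3).

*Good states stay good.* We have $\mu^+=m^++o(1)$, so $|\mu^+-\Delta_{n+1}|\le2L$. At $u=\mu^+$, Eq. (A5) gives $\bar a-\mu=O(L)$. Therefore (A7) yields, for $2\le k\le K$,
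$$(\tilde\varphi^+)^{(k)}(\mu^+)=(-\rho_n)^kc_k-\partial_u^k\int_n^{n+1}\psi(\bar y,\bar y')\,ds+\tilde O(\tau^{w_{k+1}}),\tag{B2}$$
where $\bar y$ is the path (A2) at $\omega=0$. The middle term is $O(L^4\tau^{w_k})$, with a constant independent of $D_k$. Since $\rho_n\le0.3$, the bounds on the $c_k$ are preserved.

*The error of one step.* Split the integral (B1) for $c_K^+$ at $s=n$. On $[0,n]$, replace its straight line by the one used for $c_K$. On $[n,n+1]$, replace it by $\bar y$. Both arguments of $D^K\psi$ change by $O(L(2+n-s))$. By (A1) and (A9), $c_K^+$ then equals the right side of (B2) with $k=K$, up to $\tilde O(\tau^{w_{K+1}})$.

Consider now $\mathcal T_n\tilde\ell_n-\tilde\ell_{n+1}$. Its derivatives of orders $1,\dots,K-1$ vanish at $\mu^+$. Its $K$-th derivative there, and its $(K+1)$-th derivative everywhere, are $\tilde O(\tau^{w_{K+1}})$. Taylor's formula gives
$$\|\mathcal T_n\tilde\ell_n-\tilde\ell_{n+1}\|_{n+1}=\tilde O(\tau^{w_{K+1}}).$$

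*The total error.* Since $\ell_1=\mathcal T_0\tilde\ell_0$, Lemma 3 and a geometric sum give $\|\ell_n-\tilde\ell_n\|_n=\tilde O(\tau^{w_{K+1}})$ for all $n\ge1$.

The derivative of $u\mapsto F(X_n,\tau^{1/2}u)$ is $O(\tau^{1/2}L+\tau|u-\Delta_n|)$. So both $\pi[\ell_n]$ and $\pi[\tilde\ell_n]$ have mass $O(\tau^\infty)$ outside $|u-\Delta_n|\le L^2$, and their total variation distance is $\tilde O(\tau^{w_{K+1}})$.

Let $Q_n$ be the law of the position after running (1) for a time $\tau$ from $X_n$, with rescaled velocity drawn from $\pi[\tilde\ell_n]$. Applying a common kernel cannot increase total variation. Lemma 1 now gives the upper bound in (9). ∎

## Appendix C

This appendix proves the lower bound. We construct an $M$-dimensional sphere of regular histories whose antipodal points require different predictions.

### Choice of histories

For $k\ge2$, put
$$g_k=\partial_v^{k+1}\Psi\ \ \text{(class I)},\qquad g_k=kA^{(k-1)}\ \ \text{(class II)},\qquad g_k=V^{(k+1)}\ \ \text{(class III)}.$$
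There is a point $(x_*,v_*)$ where $g_2,\dots,g_{M+1}$ are all nonzero. Indeed, the growth bounds show that the relevant function of one variable is not a polynomial. This function is $\Psi(x_*,\cdot)$ for a suitable $x_*$, or $A$, or $V$. Its highest required derivative is therefore nonzero on some interval. By Rolle's theorem, the lower derivatives have finitely many zeros there.

Let $n=\lfloor T/\tau\rfloor$. Take base histories that satisfy (2) with $L/2$ in place of $L$, and whose last position and difference quotient tend to $(x_*,v_*)$. The samples of a smooth curve joining the two states are an example. Let $m$ be the center of the Gaussian part of $\ell_n$ for the base history.

Let $b$ be the cubic B-spline supported on $[0,4]$. Its values at $1,2,3$ are $\frac16,\frac46,\frac16$. For $\theta=(\theta_0,\dots,\theta_M)$ on the unit sphere, add to $Y_{n-j}$ the quantity
$$d_j=\theta_0\mathbf 1_{j=1}+\sum_{i=1}^M\theta_i\,b(j-i+1).$$
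For small $\tau$, these histories are regular and share the same $X_n$. Denote their functions $\ell_n$ by $\ell^\theta$, and set $\delta=\ell^\theta-\ell^{-\theta}$.

### Separation of the velocity laws

In the limit, (A4) reads $m^+=(1+\rho)\Delta-\rho m$. The perturbation therefore shifts the center by
$$-(1+\rho)^2\sum_{j\ge1}(-\rho)^{j-1}d_j+o(1).$$
The B-splines do not contribute, since $1-4\rho+\rho^2=0$. Hence
$$\delta'(m)\to-4\sqrt3\,(1+\rho)^2\theta_0.\tag{C1}$$

The perturbation changes $\bar y_u$ by a function $\sigma_\theta$ that is linear in $\theta$ and independent of $u$. By (A4) and (A5), it is bounded in $C^1$ and converges in the backward time $z=n-s$. For $\theta_0=0$ its limit is $\sum_i\theta_ib(z-i+1)$, because cubic spline interpolation reproduces B-splines.

By (A9), $E_n(n-z)\to-\eta(z)$, together with its derivative, where
$$\eta(z)=z(1-z)(1-\kappa z)\ \text{ on }[0,1],\qquad \eta(z+1)=-\rho\,\eta(z),\qquad\kappa=\sqrt3-1.$$
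This is the decaying cubic spline that vanishes at the integers [16].

For $2\le k\le M+2$, Eq. (A8) gives
$$\delta^{(k)}(u)=-\int_{-1}^1dt\int_0^nD^{k+1}\psi\big[(\sigma_\theta,\sigma_\theta'),(E_n,E_n')^{\otimes k}\big]\,ds+\tilde O(\tau^{w_{k+1}+1/2}),\tag{C2}$$
with $D^{k+1}\psi$ evaluated along $\bar y_u+t\sigma_\theta$. In particular, $\|\delta^{(M+2)}\|_\infty=\tilde O(\tau^{w_{M+3}})$.

Take $u=m$. Times $s<n-L^2$ contribute $O(\tau^\infty)$. At later times, the unscaled position and velocity tend uniformly to $(x_*,v_*)$, and the cutoffs equal one.

After division by $\tau^{w_{k+1}}$, only one type of entry of $D^{k+1}\psi$ survives. In class I all its derivatives are in the velocity, in class II exactly two are, and in class III none is. Thus $\tau^{-w_{k+1}}\delta^{(k)}(m)$ converges, uniformly on the sphere, to a linear function of $\theta$. For $\theta_0=0$ this function is
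$$\pm2\,g_k(x_*,v_*)\,\Lambda_k\sum_{i=1}^M\theta_i(-\rho)^{k(i-1)},\tag{C3}$$
where, according to the class,
$$\Lambda_k^{\rm I}=\int_0^4b'\,(\eta')^k,\qquad \Lambda_k^{\rm II}=\int_0^4\big[(k-1)b\,\eta^{k-2}\eta'^2+2b'\eta^{k-1}\eta'\big],\qquad\Lambda_k^{\rm III}=\int_0^4b\,\eta^k.$$
Appendix D shows that none of these numbers vanishes.

For $k=2,\dots,M+1$, the sums in (C3) form a Vandermonde system with distinct nodes. Together with (C1), the limiting linear map of $\theta$ is therefore invertible. Uniformly on the sphere, we obtain
$$c\,\tau^{w_{M+2}}\le\nu:=\max_{1\le k\le M+1}|\delta^{(k)}(m)|\le C.\tag{C4}$$

### Separation of the predictions

We claim that, for small $\tau$ and all $\theta$,
$$\|P_n(h^\theta)-P_n(h^{-\theta})\|_{\rm TV}\ge c'\nu.\tag{C5}$$
Suppose that the ratio of this distance to $\nu$ tends to zero along some sequence $(\tau,\theta)$ with $\tau\to0$. Use (C4) and the bound on $\delta^{(M+2)}$, and pass to a subsequence. Then
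$$[\delta(m+z)-\delta(m)]/\nu\to R(z),$$
where $R$ is a nonconstant polynomial, and the left side is bounded by $C(1+|z|)^{M+2}$.

Under $\pi[\ell^{-\theta}+t\delta]$, $0\le t\le1$, the densities of $z=u-m$ have a common Gaussian bound. Along a further subsequence, $\nu$ converges and these densities tend to Gaussians $N_t$ of variance $1/(2\sqrt3)$.

Given $y'(n)=m+z$, the variable $Y_{n+1}-Y_n-m$ tends in law to a Gaussian with mean $z$ and variance $1/3$, since the force contributes $O(\tau^{1/2})$. Take the difference of its characteristic functions under the two histories, and divide by $\nu$. By Lemma 1, differentiation in $t$ and dominated convergence, the result tends to
$$e^{-\omega^2/6}\int_0^1\operatorname{Cov}_{N_t}\big(R(z),e^{i\omega z}\big)\,dt.\tag{C6}$$
By assumption, (C6) vanishes for every real $\omega$. There are two cases.

- If $\nu\to0$, all the $N_t$ equal one Gaussian $N$. The integral is then the Fourier transform of the nonzero measure $(R-\mathbb E_NR)N$.
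- If $\nu$ has a positive limit, $R$ is linear. The derivative of (C6) at $\omega=0$ is then $iR'/(2\sqrt3)\ne0$.

Both cases give a contradiction, which proves (C5).

Finally, let $S_n$ be any continuous function of the history with values in $\mathbb R^M$. By the Borsuk–Ulam theorem, a continuous map from the unit sphere of $\mathbb R^{M+1}$ to $\mathbb R^M$ takes equal values at some antipodal pair. The model makes the same prediction for these two histories. By (C4) and (C5), it errs on one of them by at least $\frac12cc'\tau^{w_{M+2}}$. ∎

## Appendix D

**Lemma 4.** *For every $k\ge2$, the numbers $\Lambda_k^{\rm I}$, $\Lambda_k^{\rm II}$ and $\Lambda_k^{\rm III}$ are nonzero.*

*Proof.* Put $\lambda=(-\rho)^k$. Each integral folds onto $[0,1]$, with $b$ replaced by $Z(z)=\sum_{i=0}^3\lambda^ib(z+i)$. Explicitly,
$$6Z=z^3+\lambda(1+3z+3z^2-3z^3)+\lambda^2(4-6z^2+3z^3)+\lambda^3(1-z)^3,$$
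$$2Z'=z^2+\lambda(1-z)(1+3z)-\lambda^2z(4-3z)-\lambda^3(1-z)^2.$$
All integrals below are over $[0,1]$. Eight cases are settled by integrating these explicit polynomials. The rounded values are in Table II.

**Table II.** The cases not covered by the estimates below.

| $k$ | $\Lambda_k^{\rm I}$ | $k$ | $\Lambda_k^{\rm II}$ |
|---|---|---|---|
| 3 | $-5.66\times10^{-3}$ | 2 | $3.09\times10^{-3}$ |
| 5 | $-5.39\times10^{-4}$ | 3 | $-2.15\times10^{-4}$ |
| 7 | $-3.04\times10^{-5}$ | 4 | $9.94\times10^{-6}$ |
| 9 | $1.35\times10^{-5}$ | 5 | $1.19\times10^{-6}$ |

Since $(1-\kappa z)/(1-z)$ increases, the law with density proportional to $\eta^k$ stochastically dominates Beta$(k+1,2k+1)$. Its mean is therefore at least $1/3$. Its third moment is at least $1/27$, and at least $1/11$ when $k=3$.

**Class I.** For even $k$ we have $0<\lambda<0.08$, and
$$2Z'\ge z^2+\lambda(1-z)-2\lambda^2\ge\lambda-\tfrac94\lambda^2>0.$$
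So $\Lambda_k^{\rm I}>0$.

For odd $k$, use $\eta'\ge1-2\sqrt3z$, $-\kappa/2\le\eta'\le1$ and $|2Z'-z^2|\le2\rho^k$. These give
$$2\Lambda_k^{\rm I}\ge\frac1{12\sqrt3\,(k+1)(k+2)(k+3)}-\frac13\Big(\frac\kappa2\Big)^k-2\rho^k.$$
The right side is positive at $k=11$. From there on, the negative terms decrease by a larger factor at each step than the positive one.

**Class II.** Let $k\ge6$. Denote by $\langle\cdot\rangle$ the average with density proportional to $z\eta^k$, and put
$$a_1=\frac z{1-z},\qquad a_2=\frac{\kappa z}{1-\kappa z},\qquad D=\frac{z\eta'}\eta=1-a_1-a_2.$$
Then $-zD'=a_1+a_2+a_1^2+a_2^2$. Integrating $(z^2\eta^k)'$ and $(z^2\eta^kD)'$ gives
$$\langle D\rangle=-\frac2k,\qquad k\langle D^2\rangle=\langle-zD'\rangle+\frac4k.$$
Thus $\langle a_1+a_2\rangle=1+2/k$. Since $a_1^2+a_2^2\ge\frac12(a_1+a_2)^2$, Jensen's inequality gives $\langle-zD'\rangle\ge\frac32+\frac4k$.

Let $\Lambda^0$ be the value of $\Lambda_k^{\rm II}$ with $Z$ replaced by $z^3/6$. Then
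$$\frac{\Lambda^0}{\int z\eta^k}=\frac{k-1}6\langle D^2\rangle+\langle D\rangle\ge\frac14-\frac{11}{12k}-\frac4{3k^2}>0.06.$$
To bound the correction, use $|Z-z^3/6|\le0.7\rho^k$, $|2Z'-z^2|\le1.4\rho^k$ and
$$(k-1)\int\eta^{k-2}\eta'^2=-\int\eta^{k-1}\eta''\le2\sqrt3\int\eta^{k-1}.$$
They give $|\Lambda_k^{\rm II}-\Lambda^0|\le4\rho^k\int\eta^{k-1}$. Moreover,
$$\int z\eta^k\ge\tfrac13\int\eta^k\ge\tfrac13\int\eta\int\eta^{k-1}\ge\tfrac1{30}\int\eta^{k-1}.$$
Since $120\rho^k<0.045$ for $k\ge6$, we conclude that $\Lambda_k^{\rm II}>0$.

**Class III.** For even $k$ the integrand is positive. For odd $k$ we have $6Z\ge z^3-4\rho^k$. The third-moment bounds then give $\Lambda_k^{\rm III}>0$, because $1/11>4\rho^3$ and $1/27>4\rho^5$. ∎
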